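# Nonexistence and spurious solutions for a stabilized linear FEM discretization of the steady Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Globalized Newton methods are routinely applied to the nonlinear system given by the SUPG discretization of the steady Navier–Stokes equations. We ask whether this system is well posed. We consider the scheme used by Bellavia and Berrone (convective form and Franca–Frey parameters, with or without the grad–div term) for linear velocities and pressures and no-slip walls in the plane. First, we construct a polygonal annulus, two elements wide and meshed with angles between 33° and 113°, and a smooth gradient force varying on the element scale, for which the system has no solution at any sufficiently large Reynolds number. The continuous problem has exactly one solution, the fluid at rest. Second, on every polygon we construct a regular quasi-uniform family of arbitrarily fine meshes on which the unforced system has exponentially many solutions at every Reynolds number. These meshes are specially designed, and their minimal angle is fixed but small. Skew-symmetrizing the convective term removes both defects.

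*AMS subject classifications:* 65N30; 65H10; 76D05

*Keywords:* Stabilized finite elements; SUPG method; Navier–Stokes equations; Nonexistence; Spurious solutions

## 1. Introduction

The Streamline Upwind/Petrov Galerkin (SUPG) method [6] turns the steady incompressible Navier–Stokes equations into a nonlinear system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

for the nodal velocities and pressures.

Bellavia and Berrone [3] solve (1.1) by Newton–Krylov methods, globalized by backtracking, by a subspace trust region and by a hybrid of the two. They prove convergence to a solution provided that the iterates have a limit point with nonsingular Jacobian. In their experiments the failures concentrate on coarse grids and high Reynolds numbers. On the coarsest cavity grid even the hybrid method fails in seven tests out of eight [3, Table 3].

This raises a question that precedes the choice of a solver. Does (1.1) always have a solution? And if the flow is unique and the mesh is fine, must a zero of $F$ approximate that flow?

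One expects positive answers. With no-slip walls the continuous problem is solvable for all data and uniquely solvable for small data. The same holds for Galerkin methods with a skew-symmetric convective term [7,12]. The scheme in [3] uses the plain convective form, which is known not to conserve energy [4], but it adds upwind dissipation that grows with the velocity.

The nonlinear theory of streamline diffusion methods was developed by Lube and Tobiska [9] and by Tobiska and Verfürth [13]. For related conforming residual-based schemes, existence is known near branches of nonsingular solutions [5] and when the mesh is fine relative to the data [1, Theorem 4.6]. A general approach through coercivity is given in [2]. On the negative side, spurious solutions of difference schemes were reported by Stephens and Shubin [11] and by Schreiber and Keller [10]. It is also well known that gradient forces can pollute discrete velocities [8]. To our knowledge, no example was known in which the SUPG system is unsolvable, or in which it has nonzero solutions for zero data.

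Here we show that, for linear elements, both questions have a negative answer. We give a hydrostatic problem on a mesh of well-shaped triangles for which $F$ has no zero. We also give, on any polygon, a specially designed quasi-uniform family of meshes on which the unforced system has at least $2^{cn}$ solutions at every Reynolds number. Both results hold for every fixed value of the grad–div parameter.

The two examples have a common origin. Parallel flows on a straight layered mesh have zero residual, so the stabilization does not act on them. If the layers are bent with a small curvature $\kappa$, the convective term can produce energy at a rate of order $\kappa$. The stabilization is quadratic in the residual and removes energy only at a rate of order $\kappa^2$.

## 2. The Navier–Stokes model and its discretization

### 2.1. The continuous problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, $f\in[L^2(\Omega)]^2$ and $\nu=1/Re$. We consider

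$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$

If $f=\nabla\psi$, testing with $u$ shows that the only weak solution is $u=0$, $p=\psi+\text{const}$, for every $Re$.

### 2.2. The discrete problem

Given a conforming triangulation, let $\mathbf V_h\subset[H_0^1(\Omega)]^2$ and $Q_h\subset L_0^2(\Omega)$ be the spaces of continuous piecewise linear functions. We omit the subscript $h$ on discrete functions. On a triangle $T$ of diameter $h_T$, let $|u|_T$ be the maximal Euclidean length of $u$, and set

$$Re_T=\frac{|u|_Th_T}{12\nu},\qquad \tau_T=\frac{h_T}{2\max\{|u|_T,\,12\nu/h_T\}},\qquad \delta_T=\lambda|u|_Th_T\min\{1,Re_T\},$$

where $\lambda\ge0$. These are the parameters of [6] for linear elements, adopted in [3]. The formula for $\delta_T$ printed in [3] differs by a factor $|u|_T$ when $Re_T<1$, but all computations there use $\lambda=0$.

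Put $R=(u\cdot\nabla)u+\nabla p$. After integration by parts, the scheme [3, (2.7)–(2.8)] reads: *Find $[u,p]\in\mathbf V_h\times Q_h$ such that, for all $[v,q]\in\mathbf V_h\times Q_h$,*

$$\nu(\nabla u,\nabla v)+\sum_T\big(R-f,\;v+\tau_T(u\cdot\nabla)v\big)_T+\sum_T\delta_T(\nabla\cdot u,\nabla\cdot v)_T=0, \tag{2.2}$$

$$\sum_T\big(u-\tau_T(R-f),\nabla q\big)_T=0. \tag{2.3}$$

This is the system (1.1). Additive constants in $p$ and $q$ play no role. For $v=u$ and $q=p$, the left side of (2.2) minus that of (2.3) equals

$$\nu\|\nabla u\|^2+((u\cdot\nabla)u,u)+\sum_T\Big(\tau_T(R-f,R)_T+\delta_T\|\nabla\cdot u\|_T^2\Big)-(f,u). \tag{2.4}$$

The scheme is invariant under rigid motions. It is also invariant when lengths are multiplied by $L>0$ and $u,p,f,\nu$ by $c,\ c^2,\ c^2/L,\ cL$, respectively, with $c>0$.

## 3. Solvability of the nonlinear system

### 3.1. Ring meshes

Consider a strip with rows of nodes $(x_i+j\ell,y_i)$, where $j\in\mathbb Z$, $i=0,\dots,M$, and

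$$y_{i+1}=y_i+w_i,\qquad x_{i+1}=x_i+\ell/2+s_i .$$

We call $w_i>0$ the *width* and $s_i$ the *twist* of layer $i$. Each horizontal edge of row $i$ is joined to the node of row $i+1$ lying $s_i$ to the right of its midpoint. Each horizontal edge of row $i+1$ is joined to the node of row $i$ lying $s_i$ to the left of its midpoint. This triangulates the strip.

For an integer $N$, let $\kappa=2\pi/(N\ell)$ and

$$\mathbf t(x)=(\cos\kappa x,-\sin\kappa x),\qquad \mathbf n(x)=(\sin\kappa x,\cos\kappa x).$$

Move each node $(x,y)$ to $(\kappa^{-1}+y)\,\mathbf n(x)$, keeping the edges straight. For large $N$ this triangulates the region between two regular $N$-gons, and we call the result a *ring mesh*.

Nodal velocities are expressed in the frame $(\mathbf t,\mathbf n)$ of their node. Seen from such a frame, the nearby nodes and their frames depend smoothly on $\kappa$, the widths and the twists. At $\kappa=0$ they reduce to those of the strip.

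### 3.2. A system with no solution

Take $\ell=3$, rows $y=-1,0,1$, and both twists equal to $s=\sqrt\kappa$. Put $\gamma=\kappa s$. The interior nodes $P_j$ come from $(3j,0)$, and the wall nodes $B_j^\pm$ from $(3j+\frac32\pm s,\pm1)$. Cell $j$ consists of the four triangles

$$T_j^\pm=P_jP_{j+1}B_j^\pm,\qquad S_j^\pm=P_jB_{j-1}^\pm B_j^\pm .$$

As $N\to\infty$, their base angles tend to $\arctan\frac23\approx33.7^\circ$ and their apex angles to about $112.6^\circ$. Let $\psi$ be any smooth function supported in the interiors of the triangles $S_j^\pm$, with integral $1$ on each of them.

**Theorem 3.1.** *Let $\lambda\ge0$. There is $N_0=N_0(\lambda)$ such that, on the above mesh with $N\ge N_0$ and with $f=\nabla\psi$, problem (2.2)–(2.3) has no solution for any $Re\ge4/\gamma$.*

Note that $4/\gamma<2N^{3/2}$. By scaling, any prescribed Reynolds number gives an unsolvable system once $f$ is multiplied by a large enough constant.

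The following formal computation explains the statement. Let $e\in\mathbf V_h$ have the value $\mathbf t$ at every $P_j$. Inserting $u=Ve$ and $v=e$ in (2.2) gives, to leading order,

$$6\nu V-\tfrac12\gamma V^2=2\gamma,$$

which has no real root if $\nu<\gamma/3$. The proof, given in the Appendix, must also exclude all nonsymmetric solutions, of any amplitude.

### 3.3. Systems with exponentially many solutions

Uniqueness can fail for zero data, however fine the mesh.

**Theorem 3.2.** *Let $\lambda\ge0$ and let $\Omega$ be a bounded polygonal domain. There exist $c>0$ and a shape-regular, quasi-uniform family of triangulations of $\Omega$, with $h\to0$, having the following property. On every mesh of the family and for every $Re>0$, problem (2.2)–(2.3) with $f=0$ has at least $2^{cn}$ solutions, where $n$ is the number of unknowns. All but one of these satisfy $\|u\|_{L^2(\Omega)}\ge c/Re$.*

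Thus these solutions stay at a fixed distance from the exact solution $u=0$ as $h\to0$. The building block is constructed in Section 4, and the proof is completed in the Appendix.

### 3.4. The skew-symmetric form

For comparison we record the effect of Temam's classical modification [12]. The argument, given in the Appendix, is standard.

**Proposition 3.3.** *Add $\frac12((\nabla\cdot u)u,v)$ to the left side of (2.2). Then the discrete problem has a solution for every mesh, $f$, $Re$ and $\lambda\ge0$. For $f=0$ the only solution is zero.*

## 4. Construction of a self-sustained vortex

A *vortex* consists of a triangulated polygon, a viscosity $\nu>0$, and continuous piecewise linear functions $u\ne0$ and $p$ vanishing on the boundary. We require (2.2)–(2.3) to hold with $f=0$ for **all** continuous piecewise linear $v$ and $q$, including those that do not vanish on the boundary. A vortex exerts no force on its surroundings, so its extension by zero solves the scheme on any larger mesh.

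We look for a vortex that is invariant under rotation by $2\pi/N$. The residual is then invariant too, and it suffices to use invariant test functions. In this section the twists are of order one with respect to $\kappa$.

### 4.1. Contribution of a layer

Consider one layer of a ring mesh, with width $w$ and twist $s$, and let $\nu=\kappa\omega$. Let the nodal velocity be $a\mathbf t+\kappa b\mathbf n$ on the inner row and $a'\mathbf t+\kappa b'\mathbf n$ on the outer row. Let the pressure be constant on each row, with outward increment

$$\kappa w\big(r+\tfrac13(a^2+aa'+a'^2)\big).$$

Denote by $h$ the diameter of the triangles before bending, and put

$$d=a'-a,\quad g=b'-b,\quad k=a'^2-a^2,\quad m=\max\{|a|,|a'|\},$$

$$J=\frac{b+b'}2-\frac{sd}6,\qquad E=\frac g{12}+\frac\omega w. \tag{4.1}$$

**Lemma 4.1.** *Fix $\ell$, and let the other parameters range in a compact set on which $w,\omega,m>0$. Up to a uniform error $O(\kappa)$, the contributions of the layer, divided by $N\kappa\ell=2\pi$, are as follows.*

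*(a) In (2.3), for $q=0$ on the inner row and $q=1$ on the outer row: $J-hr/(2m)$.*

*(b) In (2.2), for $v=\mathbf t$ on the outer $(+)$ or inner $(-)$ row and $v=0$ on the other:*

$$X^\pm=d\,(J/2\pm E).$$

*(c) In (2.2), with $\mathbf n$ in place of $\mathbf t$:*

$$Y^\pm=\frac{wr}2\mp\Big(\frac{wk}{12}-\frac{\lambda hmg}w\Big).$$

**Proof.** One period contains a triangle $T$ with its base on the inner row and a triangle $T'$ with its base on the outer row. On each we use the frame of the midpoint of its base. Let $\varphi$ be the affine function equal to $0$ on the inner row and $1$ on the outer row. Then

$$u_1=a(1-\varphi)+a'\varphi+O(\kappa),\qquad \partial_yu_1=d/w+O(\kappa).$$

Since $\mathbf t(x)=(1,-\kappa x)+O(\kappa^2)$, we have, up to $O(\kappa^2)$,

| | $u_2$ | $\partial_xu$ | $\nabla\cdot u$ |
|---|---|---|---|
| $T$ | $\kappa[b(1-\varphi)+(b'-a's)\varphi+\zeta]$ | $(0,-\kappa a)$ | $\kappa(g-sd)/w$ |
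| $T'$ | $\kappa[(b+as)(1-\varphi)+b'\varphi+\zeta]$ | $(0,-\kappa a')$ | $\kappa(g+sd)/w$ |

Here $\zeta$ is a multiple of the difference of the barycentric coordinates of the two base nodes. It is therefore orthogonal to all functions of $\varphi$.

To the same accuracy, $R_1=u_2d/w$. Also $R_2=\partial_yp-\kappa au_1$ on $T$ and $R_2=\partial_yp-\kappa a'u_1$ on $T'$.

Both areas are $\ell w/2+O(\kappa)$. The means of $\varphi^2,\ \varphi(1-\varphi),\ (1-\varphi)^2$ are $\frac16,\frac16,\frac12$ on $T$ and $\frac12,\frac16,\frac16$ on $T'$. Put $\varphi^+=\varphi$ and $\varphi^-=1-\varphi$. On $T\cup T'$, up to $O(\kappa^2)$, the means of $u_2$ and $R_2$ are then $\kappa J$ and $\kappa r$, and

$$\int R_1\varphi^\pm=\kappa\ell d\Big(\frac J2\pm\frac g{12}\Big),\qquad \int R_2\varphi^\pm=\kappa\ell w\Big(\frac r2\mp\frac k{12}\Big).$$

Since $Re_T\to\infty$, we have $\tau_T=h/(2m)+O(\kappa)$ and $\delta_T=\lambda hm+O(\kappa)$ on both triangles. This gives (a).

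For the test functions in (b) and (c), both $R$ and $(u\cdot\nabla)v$ are $O(\kappa)$, so the upwind term is $O(\kappa^2)$. The viscous term is $\pm\kappa\ell\omega d/w+O(\kappa^2)$ in (b) and $O(\kappa^2)$ in (c). The grad–div term is $O(\kappa^2)$ in (b) and $\pm\kappa\ell\lambda hmg/w+O(\kappa^2)$ in (c). Summing over the $N$ periods completes the proof. □

### 4.2. Contribution of the core

Let $y_0=0$, and fill the hole of the ring with the $N$ triangles joining row $0$ to the centre. Take zero velocity at the centre and velocity $\alpha\sqrt\kappa\,\mathbf t+\kappa b_0\mathbf n$ on row $0$, where $\alpha>0$. The contribution of the core to (2.3), for $q$ the hat function of the centre, is a nonconstant affine function of the central pressure. We choose that pressure so that it vanishes.

**Lemma 4.2.** *The contribution of the core to (2.2), divided by $2\pi$, is $\alpha^2/72+O(\sqrt\kappa)$ for $v=\mathbf t$ on row $0$, and $-\alpha^2/36+O(\sqrt\kappa)$ for $v=\mathbf n$ on row $0$. The errors are locally uniform in $\alpha>0$, $\omega>0$ and $b_0$.*

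**Proof.** Let $\mathbf x$ be the position vector and $\mathcal J$ the rotation with $\mathcal J\mathbf n=\mathbf t$. In the core $u=\kappa(\alpha\sqrt\kappa\,\mathcal J+\kappa b_0)\mathbf x$, and the two test functions are $\kappa\mathcal J\mathbf x$ and $\kappa\mathbf x$.

On one triangle, in the frame $(e_1,e_2)$ of its base, $\kappa\mathbf x=\varphi e_2+O(\kappa)$. Here $\varphi$ is affine, with value $0$ at the centre and $1$ on the base. Hence

$$u=\alpha\sqrt\kappa\,\varphi e_1+O(\kappa),\quad (u\cdot\nabla)u=-\kappa^2\alpha^2\varphi e_2+O(\kappa^{5/2}),\quad \tau_T=\frac{1+O(\kappa)}{2\alpha\kappa^{3/2}}.$$

The pressure gradient is a constant multiple of $e_2$. By the choice of the central pressure, the mean of $R_2$ equals the mean of $u_2/\tau_T$, which is $O(\kappa^{5/2})$. Therefore

$$R=-\kappa^2\alpha^2(\varphi-\tfrac23)e_2+O(\kappa^{5/2}).$$

Up to $O(\sqrt\kappa)$, the field $v+\tau_T(u\cdot\nabla)v$ equals $\varphi(e_1-\frac12e_2)$ for the first test function and $\varphi(e_2+\frac12e_1)$ for the second. The area is $\ell/(2\kappa)+O(1)$, and the mean of $\varphi(\varphi-\frac23)$ is $\frac1{18}$. The viscous and grad–div terms are $O(\kappa^{3/2})$ per triangle. The claim follows. □

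### 4.3. Solution of the reduced system

**Proposition 4.3.** *For every $\lambda\ge0$ a vortex exists.*

**Proof.** Use the core and $M$ layers, with nodal velocities $a_i\mathbf t+\kappa b_i\mathbf n$ on row $i$. Take $a_0=\alpha\sqrt\kappa$, and zero velocity and pressure on row $M$. By Lemmas 4.1 and 4.2, as $N\to\infty$ the equations converge, locally uniformly in the parameters, to

$$J_i=\frac{h_ir_i}{2m_i}\quad(0\le i<M),\qquad X_{i-1}^++X_i^-=0,\quad Y_{i-1}^++Y_i^-=0\quad(0\le i\le M). \tag{4.2}$$

In (4.2) we have $a_0=0$, $X_{-1}^+=\alpha^2/72$, $Y_{-1}^+=-\alpha^2/36$ and $X_M^-=Y_M^-=0$.

We regard the mesh as part of the unknowns. If all $d_i\ne0$, then (4.1) and $b_M=0$ determine the $b_i$ and the twists from $J_i,E_i,w_i,\omega$. We shall fix some parameters and find a zero of (4.2) with nonsingular Jacobian in the others, and with $w_i,\omega,\alpha>0$. Such a zero has nonzero local Brouwer degree. The exact equations are continuous in the parameters, so they then have a nearby zero for all large $N$.

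*The case $\lambda=0$.* Fix

$$M=3,\quad (a_1,a_2)=(5,3),\quad r_0=0,\quad w_2=77,\quad \omega=9\ell .$$

Write $J_i=\ell\hat J_i$ and $E_i=\ell\hat E_i$. The diameter $h_0$ drops out of (4.2). If $h_1=h_2=\ell$, the eleven equations are

$$\hat J_0=0,\qquad \hat J_1=r_1/10,\qquad \hat J_2=r_2/6,$$

$$\frac{\alpha^2}{72\ell}+5\big(\tfrac12\hat J_0-\hat E_0\big)=0,\qquad 5\big(\tfrac12\hat J_0+\hat E_0\big)=2\big(\tfrac12\hat J_1-\hat E_1\big),$$

$$2\big(\tfrac12\hat J_1+\hat E_1\big)+3\big(\tfrac12\hat J_2-\hat E_2\big)=0,\qquad \tfrac12\hat J_2+\hat E_2=0,$$

$$\frac{\alpha^2}{36}=\frac{25w_0}{12}=w_1\Big(\frac{r_1}2-\frac43\Big),\qquad w_1\Big(\frac{r_1}2+\frac43\Big)+77\Big(\frac{r_2}2-\frac34\Big)=0,\qquad \frac{r_2}2+\frac34=0 .$$

For $1/\ell=0$ they are solved successively by

$$r_2=-\tfrac32,\quad \hat J_2=-\tfrac14,\quad \hat E_2=\tfrac18,\quad \hat J_0=\hat E_0=0,\quad (\hat J_1,\hat E_1)=(\tfrac38,\tfrac3{16}),$$

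$$r_1=\tfrac{15}4,\quad w_1=36,\quad w_0=\tfrac{234}{25},\quad \alpha^2=702 .$$

In this order the Jacobian is block triangular with nonsingular diagonal blocks. Hence the zero persists, and stays nondegenerate, for large $\ell$.

From (4.1) we obtain, as $\ell\to\infty$,

$$\frac{b_2}\ell\to-\frac{15}{154},\qquad \frac{b_1}\ell\to\frac{201}{308},\qquad \frac{s_2}\ell\to-\frac{31}{77},\qquad \frac{s_1}\ell\to\frac{45}{154}.$$

The last two limits are smaller than $\frac12$ in modulus. The slanted edges of layer $i$ have lengths $((\ell/2\pm s_i)^2+w_i^2)^{1/2}$, so indeed $h_1=h_2=\ell$ near the zero when $\ell$ is large. We fix such an $\ell$.

*The case $\lambda>0$.* Fix $M=2$, $a_1=1$ and $(w_0,w_1)=(1,2)$. If $h_0=h_1=\ell$, the first equations in (4.2) give $r_i=2J_i/\ell$. Write

$$(J_i,g_i,\omega)=\frac{(\hat J_i,\hat g_i,\hat\omega)}{\lambda\ell},\qquad \alpha^2=\frac\beta{\lambda\ell^2}.$$

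Replace the middle $Y$-equation by the sum of the three $Y$-equations. After scaling its rows, we get a linear system in $\hat J_0,\hat J_1,\hat g_0,\hat g_1,\hat\omega,\beta$. Its limit as $\ell\to\infty$ is equivalent to

$$\frac{\hat J_0}2=\frac{\hat g_0}{12}+\hat\omega,\qquad -\frac{\hat J_1}2=\frac{\hat g_1}{12}+\frac{\hat\omega}2,\qquad \hat J_0=\hat J_1,$$

$$\hat g_0=\frac1{12},\qquad \hat g_1=-\frac13,\qquad \beta=72(\hat J_0+2\hat J_1).$$

This system has a unique solution, with $\hat\omega=\frac1{72}$, $\hat J_0=\hat J_1=\frac1{24}$ and $\beta=9$. For large $\ell$ we therefore have a nondegenerate zero with $\omega,\alpha>0$. Its twists are $O(1/\ell)$, so $h_0=h_1=\ell$ near it. □

## 5. Conclusions

The results have the following consequences for the scheme (2.2)–(2.3).

- No globalization strategy can solve it on all meshes of well-shaped triangles and for all data, even when the flow is unique. A solver may fail because $F$ has no zero.
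- A zero residual on an arbitrarily fine quasi-uniform mesh does not guarantee an approximation of the flow, even at small Reynolds numbers.
- The grad–div term prevents neither defect. The skew-symmetric convective term prevents both.
- The examples are constructed ones. We have not estimated $N_0$ in Theorem 3.1 or the minimal angle in Theorem 3.2, and we do not claim that the failed benchmark runs in [3] correspond to unsolvable systems.

## Appendix A

We prove Theorem 3.1 first. Suppose that it is false. Then there is a sequence $N\to\infty$ with viscosities $\nu\le\gamma/4$ and solutions $[u,p]$. The symbol $o(\cdot)$ refers to this sequence, and the constants $C,c>0$ are independent of $N$ and $j$. Recall that $\kappa=s^2$, $\gamma=s^3$ and $N\kappa=2\pi/3$, so that $\gamma N\to0$.

On a triangle $S=S_j^\pm$, both $u$ and $v$ are constant vectors times the hat function of $P_j$. Hence $\nabla\cdot((u\cdot\nabla)v)=(\nabla\cdot u)(\nabla\cdot v)$ there. Integrating by parts the terms containing $f=\nabla\psi$, the equations become

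$$\nu(\nabla u,\nabla v)+\sum_T\Big[\big(R,v+\tau_T(u\cdot\nabla)v\big)_T+\delta_T(\nabla\cdot u,\nabla\cdot v)_T\Big]+\sum_S\big[(1+\tau_S\nabla\cdot u)\nabla\cdot v\big]_{|S}=0, \tag{A.1}$$

$$\sum_T(u-\tau_TR,\nabla q)_T=0. \tag{A.2}$$

Here $T$ runs over all triangles and $S$ over the $S_j^\pm$.

Write $u(P_j)=V_j\mathbf t+W_j\mathbf n$ and $U_j=(V_j,W_j)$, and let $\Delta$ denote the forward difference in $j$. Put

$$m_j=\max\{|U_j|,|U_{j+1}|\},\qquad z_j=|\Delta U_j|+|W_j|+|W_{j+1}|,\qquad A=\max_jm_j,$$

$$\mathcal D=\sum_T\tau_T\|R\|_T^2,\qquad \mathcal G=\sum_j\max\{m_j,\nu\}z_j^2,\qquad \mathcal W=\sum_j\frac{W_j^2}{\max\{|U_j|,\nu\}}.$$

All diameters are $3+O(\kappa)$, all areas are $\frac32+O(\kappa)$, and $\tau_T$ is comparable to $1/\max\{|u|_T,\nu\}$. If $\kappa=0$ and $z_j=0$, the flow on cell $j$ is parallel, whatever the twist. Hence on cell $j$

$$|\nabla\cdot u|\le C(z_j+\kappa m_j),\qquad |(u\cdot\nabla)u|\le Cm_j(z_j+\kappa m_j). \tag{A.3}$$

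The wall edge of $S_j^\pm$ has normal $\mathbf n(3j\pm s)$. Denoting by $w^\pm=1+O(\kappa)$ the height of this triangle, we get

$$\nabla\cdot u=-\frac{V_j\sin\gamma\pm W_j\cos\gamma}{w^\pm}\quad\text{on }S_j^\pm. \tag{A.4}$$

For the field $e$ of Section 3.2, the table in Lemma 4.1 gives $\nabla\cdot e=\gamma+O(\kappa^2)$ on $T_j^\pm$ and $\nabla\cdot e=-\gamma+O(\kappa^2)$ on $S_j^\pm$. The means of $|e|^2$ on these triangles are $\frac12+O(\kappa)$ and $\frac16+O(\kappa)$. Thus

$$((e\cdot\nabla)e,e)=-\tfrac12(\nabla\cdot e,|e|^2)=N\big(-\gamma/2+O(\kappa^2)\big). \tag{A.5}$$

We first expand the convective term.

**Lemma A.1.** *Let $\Pi_j=\frac1{12}\Delta V_j\,(W_j^2+W_jW_{j+1}+W_{j+1}^2)$. Then*

$$((u\cdot\nabla)u,u)=-\sum_j\Pi_j+O(s\mathcal G+\gamma NA^3),$$

$$((u\cdot\nabla)u,e)=-\frac\gamma2\sum_jV_j^2+O\big(s\sqrt{\mathcal G\mathcal W}+\kappa\sqrt{NA\mathcal G}+\kappa^2NA^2\big).$$

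**Proof.** Write the first quantity as $-\frac12(\nabla\cdot u,|u|^2)$. The contributions of cell $j$ to the two quantities are a cubic and a quadratic form in $(U_j,U_{j+1})$. Their coefficients are smooth in $s$ and $\kappa$, regarded as independent parameters.

Let $\kappa=0$. The contributions of $S_j^+$ and $S_j^-$ cancel. On $T_j^\pm$ we have

$$\partial_xu=\tfrac13\Delta U_j,\qquad \partial_yu=\mp\bar U_j-s\,\partial_xu,\qquad \bar U_j=\tfrac12(U_j+U_{j+1}). \tag{A.6}$$

With $K_j=|U_j|^2+U_j\cdot U_{j+1}+|U_{j+1}|^2$, the cubic form is

$$-\tfrac1{12}(\Delta V_j-s\Delta W_j)K_j=-\Pi_j-\tfrac1{12}\Delta(V_j^3)+\tfrac s4\Delta(W_j|U_j|^2)+O(sm_jz_j^2).$$

The quadratic form is

$$\tfrac14\Delta(V_j^2)-\tfrac s4\Delta V_j\,(W_j+W_{j+1}).$$

The exact differences sum to zero around the ring.

Passing from $0$ to $\kappa$ adds forms with coefficients $O(\kappa)$. In these we replace both $U_j$ and $U_{j+1}$ by $(V_j,0)$, with errors $O(\kappa m_j^2z_j)$ and $O(\kappa m_jz_j)$. By (A.5) and rotational symmetry, the resulting values are $V_j^3$ and $V_j^2$ times $-\gamma/2+O(\kappa^2)$. We conclude using $\kappa m_j^2z_j\le sm_jz_j^2+\gamma m_j^3$ and the Cauchy–Schwarz inequality. □

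Next we show that the stabilization dominates the energy produced by nonparallel flows.

**Lemma A.2.** *For large $N$,*

$$\mathcal D\ge\sum_j|\Pi_j|+c\,\mathcal G-CN(\gamma A^3+\nu^3).$$

**Proof.** Let $\sigma_T$ be the $L^2(T)$-distance of $(u\cdot\nabla)u$ from the constants, so that $\|R\|_T\ge\sigma_T$. Put $\tau_T^*=h_T/(2|u|_T)$, omitting triangles on which $u=0$. If $\tau_T\ne\tau_T^*$, then $|u|_T\le C\nu$ and $\tau_T^*\sigma_T^2\le C\nu^3$. Hence

$$\mathcal D\ge\sum_T\tau_T^*\sigma_T^2-CN\nu^3.$$

Consider first $s=\kappa=0$. An affine function with vertex values $0,g,g'$ has squared distance $|T|(|g|^2-g\cdot g'+|g'|^2)/18$ from the constants. The pair $S_j^\pm$ therefore contributes $W_j^2|U_j|/4$, which we share equally between the indices $j-1$ and $j$.

Write $\bar U_j=(a,b)$ and $\Delta U_j=(\xi,\eta)$. Using (A.6) for the pair $T_j^\pm$, we obtain $\sum_T\tau_T^*\sigma_T^2\ge\sum_jH_j/(36m_j)$, where

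$$H_j=\tfrac92\big(W_j^2|U_j|^2+W_{j+1}^2|U_{j+1}|^2\big)+(\xi^2+\eta^2)\big(a^2+\tfrac34\xi^2\big)+9(a^2+b^2)\big(b^2+\tfrac34\eta^2\big).$$

Since $2|\xi|m_j\le\xi^2+|U_j|^2+|U_{j+1}|^2$, we also have

$$36m_j|\Pi_j|\le\big(9b^2+\tfrac34\eta^2\big)\big(a^2+b^2+\tfrac34\xi^2+\tfrac14\eta^2\big).$$

Expanding and subtracting gives

$$\begin{aligned}H_j-36m_j|\Pi_j|\ge{}&\big(9b^4-\tfrac92b^2\xi^2+\tfrac34\xi^4\big)+\big(9a^2b^2+4ab\xi\eta+\tfrac34\xi^2\eta^2\big)\\&+\big(\tfrac{69}4b^2\eta^2+5ab\xi\eta+a^2\xi^2\big)+\tfrac{37}4a^2\eta^2+\tfrac38\eta^4 .\end{aligned}$$

The three brackets are positive definite quadratic forms in $(b^2,\xi^2)$, $(ab,\xi\eta)$ and $(b\eta,a\xi)$. So the right side is at least $cm_j^2z_j^2$. For $s=\kappa=0$ we conclude that

$$\sum_T\tau_T^*\sigma_T^2\ge\sum_j\big(|\Pi_j|+cm_jz_j^2\big).$$

Now let $\sigma_T^0$ be the value of $\sigma_T$ for $s=\kappa=0$ and the same $U_j$. By (A.6) and smooth dependence on $\kappa$, on cell $j$ we have $|\sigma_T-\sigma_T^0|\le C|u|_T(sz_j+\kappa m_j)$. Young's inequality gives

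$$\sigma_T^2\ge(1-s)(\sigma_T^0)^2-C|u|_T^2(sz_j^2+\gamma m_j^2).$$

The lemma follows, because $|\Pi_j|\le Cm_jz_j^2$ and $\mathcal G\le\sum_jm_jz_j^2+CN\nu^3$. □

We can now derive the balances of energy and of tangential momentum.

**Lemma A.3.** *Let $\mathcal E=\mathcal D+\mathcal G+\mathcal W$. For large $N$,*

$$\mathcal E\le C\gamma N(A^3+A+\nu),\qquad \|\nabla p\|\le C\sqrt{\gamma N}\,(1+A)^2, \tag{A.7}$$

$$2\gamma N\le\nu(\nabla u,\nabla e)-\frac\gamma2\sum_jV_j^2+C\sqrt{\mathcal E\mathcal W}+o\big(\gamma N(1+A)^2\big). \tag{A.8}$$

**Proof.** Taking $v=u$ and $q=p$ in (A.1)–(A.2) and dropping nonnegative terms, we get

$$((u\cdot\nabla)u,u)+\mathcal D+\sum_S\big[\nabla\cdot u+\tau_S(\nabla\cdot u)^2\big]_{|S}\le0 .$$

By (A.4), the last sum is at least

$$c\mathcal W-C\sum_j(\gamma|V_j|+\kappa|W_j|)\ge\tfrac c2\mathcal W-C\gamma N(A+\nu).$$

Lemmas A.1 and A.2 now give the bound on $\mathcal E$. The bound on $\nabla p$ follows from it, from $\|R\|^2\le C(A+\nu)\mathcal D$ and from (A.3).

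Now take $v=e$ in (A.1). By (A.4), $\sum_S(\nabla\cdot e)_{|S}=-(2+o(1))\gamma N$. The convective term is given by Lemma A.1. Apart from the viscous term, four terms remain.

*Pressure.* By symmetry, $\nabla\cdot e$ has zero mean on each cell, and it is $O(\kappa)$. Hence $|(\nabla p,e)|=|(p,\nabla\cdot e)|\le C\kappa\sqrt N\|\nabla p\|$.

*Upwind term.* On a triangle $T$ we have $|(u\cdot\nabla)e|\le C\big(\sum_{P_i\in T}|W_i|+\kappa|u|_T\big)$. So this term is bounded by $C\sqrt{\mathcal D}\,(\sqrt{\mathcal W}+\kappa\sqrt{NA})$.

*Grad–div term.* By (A.3), it is bounded by $C(\kappa\sqrt{NA\mathcal G}+\kappa^2NA^2)$.

*The term $\sum_S\tau_S(\nabla\cdot u)(\nabla\cdot e)$.* The values of $\tau_S$ on $S_j^+$ and $S_j^-$ agree up to a factor $1+O(\kappa)$, and $\tau_S|U_j|\le C$. By (A.4) the two contributions of $W_j$ cancel to leading order, and the sum is $O(\gamma\kappa N)$.

By (A.7), each of $\kappa\sqrt N\|\nabla p\|$, $\kappa\sqrt{NA\mathcal E}$ and $\kappa^2NA^2$ is $O(\kappa\sqrt\gamma\,N(1+A)^2)$. Since $\kappa\sqrt\gamma=\gamma\sqrt s$, we obtain (A.8). □

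It remains to show that $\sqrt{\mathcal E\mathcal W}$ is negligible when the amplitude is not small. This needs the radial equations.

**Lemma A.4.** *Suppose that $A$ is bounded away from zero. Then $U_j=\pm(A,0)+o(A)$ uniformly in $j$, with a sign independent of $j$, and $\mathcal W=o(\gamma NA)$.*

**Proof.** By (A.7), $\mathcal E\le C\gamma NA^3=o(A^3)$.

On cell $j$, let $\chi_j$ be the piecewise linear function equal to $0$ at $P_j,B_{j-1}^\pm$ and to $1$ at $P_{j+1},B_j^\pm$. Apply (A.2) to the sum of the hat functions of $P_j$, $B_{j-1}^+$ and $B_{j-1}^-$. This shows that the flux

$$\Phi=\sum_{T\subset\text{cell }j}(u-\tau_TR,\nabla\chi_j)_T$$

does not depend on $j$. Moreover $(e,\nabla\chi_j)_{\text{cell }j}=1+O(\kappa)$.

Suppose that $m_j\ge A/2$. The bound on $\mathcal G$ gives $z_j=o(A)$. On the four triangles of the cell we then have $\tau_T\le C/A$ and $\tau_T\|R\|_T\le\sqrt{\tau_T\mathcal D}=o(A)$. It follows that both $U_j$ and $U_{j+1}$ equal $(\Phi,0)+o(A)$, uniformly in such $j$. A cell with $m_j=A$ shows that $|\Phi|=A+o(A)$. Hence $m_j\ge A/2$ implies $m_{j+1}\ge A/2$, and the first assertion follows by induction around the ring.

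For the rest of the proof, divide $u$ by $A$, and $p$ and $R$ by $A^2$, keeping the same letters. Equations (A.1)–(A.2) keep their form, with viscosity $\nu/A$ and with a factor $A^{-2}$ in front of the sum over $S$. The stabilization parameters now satisfy $\tau_T\to\frac32$ and $\delta_T\to3\lambda$ uniformly. With $\varrho=\sqrt{\gamma N}$, (A.7) gives

$$\sum_jz_j^2+\|\nabla p\|^2\le C\varrho^2,\qquad\text{while}\qquad \kappa\sqrt N=o(\varrho). \tag{A.9}$$

Test (A.1) with $\mathbf n(3j)$ times the hat function of $P_j$. Test (A.2) with the hat function of $B_j^+$ minus that of $B_j^-$, writing $(u,\nabla q)=-(\nabla\cdot u,q)$.

The viscous term and $\sum_S\nabla\cdot v$ are $O(\kappa)$. Up to $O(\kappa)$, each remaining term is a linear combination of the nearby values of $\Delta U_i$, $W_i$ and $\nabla p$. Its coefficients differ by $o(1)$, uniformly in $j$, from those for $s=\kappa=0$ and $U_i\equiv\pm(1,0)$. By (A.9), we may freeze the coefficients at these values, at the cost of errors whose $\ell^2$-norm is $o(\varrho)$. The frozen equations for the two signs are mirror images of each other, so we treat the plus sign.

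Put $c_j=\frac12(p(B_j^+)-p(B_j^-))$ and $\varphi=1-|y|$. By the symmetry $y\mapsto-y$, the residual enters the frozen equations only through three quantities:

- the average of $R_2$ between $T_j^+$ and $T_j^-$, which is $\frac13\varphi\,\Delta W_j+c_j$;
- the average of $R_2$ between $S_j^+$ and $S_j^-$, which is $\frac12(c_{j-1}+c_j)$;
- half the difference of $R_1$ between $S_j^+$ and $S_j^-$, which is $-W_j\varphi+\frac13(c_j-c_{j-1})$.

The pressure test function has gradient $(0,1)$ on $T_j^\pm$, $(\pm\frac13,\frac12)$ on $S_j^\pm$, and $(\mp\frac13,\frac12)$ on $S_{j+1}^\pm$. Integrating and dividing by $3$, we obtain

$$\frac{W_j+W_{j+1}}2=\frac32\Big[\frac{\Delta W_j}3+c_j+\frac{c_{j-1}+2c_j+c_{j+1}}4+\frac{2c_j-c_{j-1}-c_{j+1}}9\Big]+\varepsilon_j,$$

$$\begin{aligned}&\Big[\frac{W_{j+1}-W_{j-1}}{12}+\frac{c_{j-1}+c_j}2\Big]+\Big[\frac{2W_j-W_{j-1}-W_{j+1}}{12}+\frac{c_{j-1}-c_j}3\Big]\\&\qquad+3\lambda\Big[W_j+\frac{W_{j-1}+2W_j+W_{j+1}}4\Big]+A^{-2}W_j=\varepsilon_j',\end{aligned}$$

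with $\|\varepsilon\|_{\ell^2}+\|\varepsilon'\|_{\ell^2}=o(\varrho)$. The four terms of the second equation are the Galerkin, upwind, grad–div and force terms.

Take the discrete Fourier transform, with frequency $\theta$, and put $t=\cos\theta$. The first equation becomes $\hat W=\frac1{12}(31+5t)\hat c+\hat\varepsilon$. After eliminating $\hat c$, the coefficient of $\hat W$ in the second equation is

$$\frac{1-e^{-i\theta}}6+\frac{2(1+5e^{-i\theta})}{31+5t}+\frac{3\lambda(3+t)}2+A^{-2}.$$

Its real part is at least

$$\frac{43+34t-5t^2}{6(31+5t)}\ge\frac1{54}\qquad(-1\le t\le1).$$

By Parseval's identity, $\sum_jW_j^2=o(\gamma N)$. In the original variables this gives $\mathcal W=o(\gamma NA)$. □

**Proof of Theorem 3.1.** After passing to a subsequence, either $A\to0$ or $A$ is bounded away from zero.

In the first case, (A.7) gives $\mathcal E=o(\gamma N)$, and $\nu(\nabla u,\nabla e)=O(\nu NA)=o(\gamma N)$. Then (A.8) yields $2\le o(1)$, which is impossible.

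In the second case, Lemma A.4 and (A.7) give

$$\sqrt{\mathcal E\mathcal W}=o(\gamma NA^2),\qquad \sum_jV_j^2=(1+o(1))NA^2,\qquad |(\nabla u,\nabla e)|\le(6+o(1))NA .$$

Since $\nu\le\gamma/4$, inequality (A.8) yields

$$\tfrac12A^2-\tfrac32A+2\le o\big((1+A)^2\big).$$

The polynomial on the left has negative discriminant, so it is at least $c(1+A)^2$. This is again a contradiction. □

**Proof of Theorem 3.2.** Fix a vortex from Proposition 4.3, with velocity $u_*$ and viscosity $\nu_*$, and fix a triangulation $\mathcal T_0$ of $\Omega$. Inside each triangle of $\mathcal T_0$ place a small similar copy of the vortex mesh, and triangulate the remaining region without adding vertices.

Now refine the original triangulation $\mathcal T_0$ uniformly, by joining midpoints, any number of times. Each of the resulting $L$ macro-triangles is similar to a triangle of $\mathcal T_0$, and we subdivide it in the corresponding way. No nodes are added on the edges of the macro-triangles, so the mesh is conforming. Only finitely many shapes occur, and all sizes are comparable. Hence the family is shape-regular and quasi-uniform, and $L\ge cn$.

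Let $\nu>0$ be arbitrary. By the invariance noted in Section 2.2, each copy of the vortex mesh carries a vortex with viscosity $\nu$. The $L^2$-norm of its velocity is $\nu\|u_*\|/\nu_*$, whatever the size of the copy.

Choose any subset of the $L$ copies, take the vortex on each of them, and set $u=0$ and $p=0$ elsewhere. For all test functions, the chosen copies contribute zero to (2.2)–(2.3) by the definition of a vortex. The other triangles contribute zero because $u$ and $R$ vanish there. After subtracting the mean of $p$, we have $2^L$ distinct solutions. All but one satisfy $\|u\|\ge\nu\|u_*\|/\nu_*$. □

**Proof of Proposition 3.3.** The added term cancels $((u\cdot\nabla)u,u)$ in (2.4). Since $\tau_T\le h_T^2/(24\nu)$, what remains is at least

$$\frac\nu2\|\nabla u\|^2+\frac12\sum_T\tau_T\|R\|_T^2-C,$$

with $C$ independent of $[u,p]$. On the set where this expression is nonpositive, $u$ is bounded. There the $\tau_T$ are bounded below, and so $p$ is bounded too.

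Thus, with a suitable sign for the continuity equations, the continuous map $F$ satisfies $F(x)\cdot x>0$ on a large sphere. By Brouwer's theorem it has a zero inside that sphere [7, Chapter IV, Corollary 1.1]. If $f=0$, the same identity gives $u=0$ and then $\nabla p=0$. □

## References

[1] A. Bansal, N. Barnafi, R. Araya, D.N. Pandey, Equal order stabilized finite elements with Nitsche for stationary Navier–Stokes problem with slip boundary conditions: a priori and a posteriori error analysis, arXiv:2501.14715, 2025.

[2] R. Becker, M. Braack, Mapped coercivity for the stationary Navier–Stokes equations and their finite element approximations, arXiv:2412.00494, 2024.

[3] S. Bellavia, S. Berrone, Globalization strategies for Newton–Krylov methods for stabilized FEM discretization of Navier–Stokes equations, J. Comput. Phys. 226 (2007) 2317–2340.

[4] S. Charnyi, T. Heister, M.A. Olshanskii, L.G. Rebholz, On conservation laws of Navier–Stokes Galerkin discretizations, J. Comput. Phys. 337 (2017) 289–308.

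[5] M.F. Feng, H.X. Xiong, A Galerkin/least-square finite element approximation of branches of nonsingular solutions of the stationary Navier–Stokes equations, J. Comput. Math. 13 (1995) 218–231.

[6] L.P. Franca, S.L. Frey, Stabilized finite element methods: II. The incompressible Navier–Stokes equations, Comput. Methods Appl. Mech. Eng. 99 (1992) 209–233.

[7] V. Girault, P.A. Raviart, Finite Element Methods for Navier–Stokes Equations, Springer-Verlag, Berlin, 1986.

[8] A. Linke, Collision in a cross-shaped domain – a steady 2d Navier–Stokes example demonstrating the importance of mass conservation in CFD, Comput. Methods Appl. Mech. Eng. 198 (2009) 3278–3286.

[9] G. Lube, L. Tobiska, A nonconforming finite element method of streamline diffusion type for the incompressible Navier–Stokes equations, J. Comput. Math. 8 (1990) 147–158.

[10] R. Schreiber, H.B. Keller, Spurious solutions in driven cavity calculations, J. Comput. Phys. 49 (1983) 165–172.

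[11] A.B. Stephens, G.R. Shubin, Multiple solutions and bifurcation of finite difference approximations to some steady problems of fluid dynamics, SIAM J. Sci. Stat. Comput. 2 (1981) 404–415.

[12] R. Temam, Navier–Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.

[13] L. Tobiska, R. Verfürth, Analysis of a streamline diffusion finite element method for the Stokes and Navier–Stokes equations, SIAM J. Numer. Anal. 33 (1996) 107–127.
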